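\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{hyperref}

\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\HR}{H\"usler--Reiss}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

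\allowdisplaybreaks

\begin{document}
\title[Resistance and the propagation of extremes]{Electrical resistance and the propagation of extremes in structural causal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tail of a structural causal model is described by a second causal model whose structure functions are homogeneous. Its graph tells us which variables are extremal causes of which, but not how strong these causes can be. We show that the possible strength is governed by the electrical resistance $\cR$ between cause and effect, where nodes act as resistors and edges as diodes. For additive Gaussian noise, the largest probability that an extreme is passed on, over all monotone structure functions, is exactly the \HR{} extremal correlation with parameter $\cR$. Without monotonicity, the same formula holds for the root once the diodes are replaced by wires. The role of the resistance does not depend on Gaussianity. If the conditional densities are bounded by $K$ and nodes have at most $\Delta$ parents, the probability is at most $\exp\{-c\cR/(\Delta K^2)\}$, and the exponent has the optimal order. No smoothness is needed. Additive noise may even have a singular part of mass below $1/\Delta$, and this threshold is sharp. As a consequence, extremes travel at most of order $\sqrt d$ causal steps among $d$ variables, and on a lattice they can persist over long distances only in dimension three or more.
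\end{abstract}

\maketitle

\section{Introduction}

A structural causal model (SCM) generates a random vector $\X=(X_v:v\in V)$, $V=\{1,\dots,d\}$, along a directed acyclic graph (DAG) $G=(V,E)$ by the assignments
\begin{align}\label{SCM}
X_v:=f_v(\X_{\pa(v)},\eps_v),\quad v\in V,
\end{align}
with independent noise variables $\eps_v$. \citet{EGR} determine what remains of such a model in the tail. On exponential margins, and under conditions on the $f_v$ at infinity, the limit is an extremal SCM whose structure functions are homogeneous,
\begin{align}\label{hom}
\Psi_v(\y+t\one,e)=\Psi_v(\y,e)+t,\quad t\in\RR.
\end{align}
They show that this limit also describes interventions far beyond the range of the data, and they use it to decide whether $X_i$ is an extremal cause of $X_j$.

We ask how strong an extremal cause can be. Let $\chi_{i\to j}$ be the limiting probability that $X_j$ exceeds a high quantile when $X_i$ is forced to exceed its quantile of the same level. If the graph and the noise are given and the structure functions are free, how large can $\chi_{i\to j}$ be made? The question is specific to~\eqref{hom}. An unrestricted mechanism can protect its input from noise by amplifying or rounding it. A homogeneous mechanism can do neither to the common level of its inputs. It can only combine copies of that level that arrived along different paths, for instance by averages, maxima or medians. One may therefore expect a limit that depends only on the arrangement of the paths.

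As a first main result, we find this limit exactly for additive Gaussian noise. Regard each node as a resistor whose resistance is its noise variance, and each edge as a diode. If $\cR$ is the resulting resistance from $i$ to $j$ and $N$ is the standard normal distribution function, then
\begin{align}\label{intro1}
\max\chi_{i\to j}=2N\big(-\sqrt{\cR}/2\big),
\end{align}
where the maximum is over all monotone structure functions. It is attained by the \HR{} model whose coefficients are the fractions of the electrical current entering each node. For the root we also solve the problem without monotonicity. The answer is~\eqref{intro1} with a supremum and with wires in place of diodes.

Our second main result shows that the resistance governs the problem for general noise. Let $\cR_{ij}$ be the resistance with unit resistors. For every directed extremal graphical model with at most $\Delta$ parents per node, and with stochastically increasing conditional densities bounded by $K\ge1$,
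\begin{align}\label{intro2}
\chi_{i\to j}\le\exp\Big\{-c\,\frac{\cR_{ij}}{\Delta K^2}\Big\},
\end{align}
where $c>0$ is a numerical constant. Neither additivity nor smoothness is assumed. For any additive noise with a density and mild moment conditions, it follows that the best achievable value of $-\log\chi_{i\to j}$ is of exact order $\cR_{ij}$, uniformly over all graphs of bounded in-degree. This remains true if the noise has a singular part of mass less than $1/\Delta$, and it can fail for any larger mass.

Section~\ref{sec:prelim} contains the definitions. The exact results are in Section~\ref{sec:gauss} and the general bound is in Section~\ref{sec:general}. Section~\ref{sec:range} applies them to the distance over which extremes can travel. All proofs are in the Appendix.

\subsection{Related work}

On a tree, the tail limit is a random walk along the edges \citep{Segers}. The extremal variogram is then additive along paths and the extremal correlation decreases along them \citep{EV}. Related results exist for block graphs \citep{AS,PW}. These arguments rely on separation by single nodes. For \HR{} models, the variogram is known to be the resistance matrix of the model's own precision matrix \citep{REZ,DER}. That is an identity within one parametric family, whereas our resistance does not involve the structure functions and bounds all of them at once. \citet{CS} establish orderings within parametric families. The causal tail coefficient of \citet{GMPE} measures the strength of causes in models with heavy-tailed innovations; see \citet{RB} for nonlinear versions. We are not aware of earlier bounds on tail dependence that hold for all mechanisms on a general DAG.

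Monotone homogeneous recursions on lattices also appear as models of surface growth. \citet{Cha23} studies this class with Gaussian noise and proves upper bounds on fluctuations. Logarithmic lower bounds on the variance are known for planar passage percolation and polymers \citep{NP,Cha19,BC}. For these particular mechanisms, \citet{BC} cover singular noise laws that we do not. Theorem~\ref{thm:general} gives the same logarithmic order in the plane, but it holds for every monotone mechanism and every DAG of bounded in-degree. It also controls exponential moments, which is what $\chi_{i\to j}$ requires.

Several ideas in our proofs have a history. Shifting all variables along a profile of small energy goes back to the Mermin--Wagner theorem and to \citet{MS}. Shifts that depend on the configuration were used for hard constraints by \citet{Ri} and \citet{MP}. The linear statistic in the proof of Theorem~\ref{thm:gauss} corresponds, on the square lattice, to the weighted average that \citet{ACHZ} use to detect a planted path. The last step in the proof of Theorem~\ref{thm:general} is Herbst's argument \citep{Ledoux} with the inequality reversed. The main new device is a shift in which a node that cannot be moved hands its share to its parents.

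\section{Preliminaries}\label{sec:prelim}

\subsection{Monotone extremal structural causal models}

Throughout, $G$ is a DAG in which every node can be reached from the root~$1$. An extremal SCM on $G$ consists of independent noise variables $\eps_v$ and measurable real-valued functions $\Psi_v$, $v\ne1$, that satisfy~\eqref{hom}, such that the vector $\W$ defined by
\begin{align}\label{eSCM}
W_1:=0,\qquad W_v:=\Psi_v(\W_{\pa(v)},\eps_v),
\end{align}
is normalized by $\EE e^{W_v}=1$ for all $v$. Then $\W$ is the extremal function at the root of a multivariate Pareto distribution $\Y$ \citep[Section~3.1]{EGR}. We allow $\Psi_v$ to ignore some of its arguments, so $G$ may be the graph of~\eqref{SCM} or the smaller extremal graph. The model is \emph{additive} if $\Psi_v(\y,e)=\Phi_v(\y)+e$. We absorb normalizing constants into $\Phi_v$. Affine $\Phi_v$ with Gaussian noise give the \HR{} models \citep[Section~4.3]{EGR}.

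\begin{definition}
An extremal SCM is \emph{monotone} if $\Psi_v(\y,e)$ is non-decreasing in each coordinate of $\y$, for all $v$ and $e$.
\end{definition}

The tail limit of~\eqref{SCM} is monotone whenever the $f_v$ are non-decreasing in the parents, as one expects for river discharges. Examples of monotone $\Phi_v$ are weighted averages, order statistics, the functions $\alpha^{-1}\log\sum_u b_ue^{\alpha y_u}$ with $b_u>0$ and $\alpha\neq0$, and all their compositions.

A directed extremal graphical model has a positive and continuous exponent measure density that factorizes into conditional densities $\lambda(y_v\mid\y_{\pa(v)})$ \citep[Section~4.1]{EGR}. We regard it as an extremal SCM with uniform noise by taking the conditional quantile functions as $\Psi_v$. It is monotone exactly if these conditional distributions are stochastically increasing in $\y_{\pa(v)}$.

\subsection{The strength of an extremal cause}

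In a monotone model, we extend $\Psi_v$ to arguments in $[-\infty,\infty)$ by decreasing limits. The extension is again monotone and homogeneous. The response to an extremal intervention at node $i$ is defined by $W_{i\to i}:=0$, by
\[
W_{i\to v}:=\Psi_v\big((W_{i\to u})_{u\in\pa(v)},\eps_v\big)
\]
for descendants $v$ of $i$, and by $W_{i\to v}:=-\infty$ for all other nodes. Let $\X^*$ denote $\X$ on standard exponential margins. Under the assumptions of \citet[Theorem~2]{EGR}, $W_{i\to j}$ is the weak limit of $X_j^*-t$ under the intervention $X_i^*:=t$, as $t\to\infty$.

\begin{definition}
The \emph{causal extremal correlation} from $i$ to $j$ is
\[
\chi_{i\to j}=\EE\min(1,e^{W_{i\to j}})=\PP(Z+W_{i\to j}>0),
\]
where $Z$ is an independent standard exponential variable.
\end{definition}

This is the limiting probability of $X_j^*>t$ when $X_i^*$ is set to a random exceedance of $t$. The usual extremal correlation is $\chi_{ij}=\EE\min(e^{W_i},e^{W_j})$. At the root the two agree, since $W_{1\to j}=W_j$. The function $x\mapsto\EE\min(x,e^{W_j})$ determines the tail copula of the pair $(1,j)$, and $\Var(W_j)$ is its extremal variogram rooted at~$1$ \citep{EV}. For the bivariate \HR{} model with parameter $\Gamma$, this function is
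\[
h_\Gamma(x)=\EE\min(x,e^{T-\Gamma/2}),\qquad T\sim\mathcal N(0,\Gamma),
\]
and $h_\Gamma(1)=2N(-\sqrt\Gamma/2)$.

\subsection{Flows and resistance}

Let $j\neq i$ be a descendant of $i$. We identify a directed path from $i$ to $j$ with its set of nodes other than $i$. Write $\cP_{ij}$ for the set of these paths and $V_{ij}$ for their union. A \emph{unit flow} is an element of
\[
\cF_{ij}=\operatorname{conv}\{\one_\gamma:\gamma\in\cP_{ij}\}\subseteq[0,1]^{V_{ij}}.
\]
Its coordinate $\theta_v$ is the probability that a random path visits $v$.

\begin{definition}\label{def:R}
For node resistances $r_v>0$, the \emph{directed resistance} from $i$ to $j$ is
\[
\cR_{ij}(r)=\min_{\theta\in\cF_{ij}}\sum_{v\in V_{ij}}r_v\theta_v^2 .
\]
The unique minimizer is called the \emph{current}. We write $\cR_{ij}$ if all $r_v=1$.
\end{definition}

This is Thomson's principle for a network with diodes, and a node version of the extremal length of \citet{Duffin}; see \citet{LP} for background. It is a convex quadratic program in the flows along the edges. Since $\theta_j=1$, we have $\cR_{ij}\ge1$. The first-order condition for the current $\theta$ reads
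\begin{align}\label{dual}
\sum_{v\in\gamma}r_v\theta_v\ge\cR_{ij}(r)\quad\text{for all }\gamma\in\cP_{ij}.
\end{align}
If every path meets each of $n$ disjoint sets of sizes $k_1,\dots,k_n$, then the Cauchy--Schwarz inequality gives the Nash-Williams bound
\begin{align}\label{NW}
\cR_{ij}\ge\sum_{t=1}^n1/k_t.
\end{align}

\section{Extremality of \HR{} models}\label{sec:gauss}

\subsection{Monotone structure functions}

The next theorem bounds the whole function $\EE\min(x,e^{W_{i\to j}})$ and identifies the case of equality. Its condition on the noise holds in particular for additive models.

\begin{thm}\label{thm:gauss}
Consider a monotone extremal SCM with $\eps_v\sim\mathcal N(0,r_v)$ in which $e\mapsto\Psi_v(\y,e)-e$ is non-decreasing for all $v$ and $\y$. Let $j$ be a descendant of $i$, let $\theta$ be the current, and put $\cR=\cR_{ij}(r)$. Then
\begin{align}\label{gaussbound}
\EE\min(x,e^{W_{i\to j}})\le h_{\cR}(x),\quad x>0,
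\end{align}
and in particular $\chi_{i\to j}\le2N(-\sqrt\cR/2)$. Equality holds for one, and then for all, $x>0$ if and only if
\begin{align}\label{equality}
W_{i\to j}=\sum_{v\in V_{ij}}\theta_v\eps_v-\cR/2\quad\text{almost surely}.
\end{align}
There is a monotone \HR{} extremal SCM on $G$ with the given noise that satisfies~\eqref{equality}.
\end{thm}

In the optimal model, the coefficient of $u$ in the equation of $v$ is the fraction of the current through $v$ that arrives from $u$. These coefficients depend on the pair $(i,j)$. The bound also applies to many non-Gaussian models after a change of the noise variable.

\begin{corollary}\label{cor:smooth}
Let $\Y$ be a monotone directed extremal graphical model whose conditional densities are twice continuously differentiable in $y_v$, with
\[
\partial^2_{y_v}\log\lambda(y_v\mid\y_{\pa(v)})\ge-1/r_v,\quad v\ne1.
\]
Then~\eqref{gaussbound} holds.
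\end{corollary}

\begin{example}
The logistic and Dirichlet mechanisms of \citet[Section~4.2]{EGR} are additive and monotone. Their noise densities are proportional to
\[
e^{-x/\vartheta}(1+e^{-x/\vartheta})^{\vartheta-|\pa(v)|-1}
\qquad\text{and}\qquad
e^{\alpha_vx}(1+e^x)^{-1-\alpha_v-\sum_{u\in\pa(v)}\alpha_u},
\]
respectively. The second derivative of $\log(1+e^x)$ is at most $1/4$. Hence any normalized model built from these mechanisms satisfies~\eqref{gaussbound} with
\[
r_v=\frac{4\vartheta^2}{|\pa(v)|+1-\vartheta}
\qquad\text{and}\qquad
r_v=\frac{4}{1+\alpha_v+\sum_{u\in\pa(v)}\alpha_u},
\]
respectively.
\end{example}

The same method bounds the observational dependence of two variables, neither of which needs to cause the other. We extend flows by zero to $V\setminus\{1\}$.

\begin{proposition}\label{prop:pairs}
In a monotone additive extremal SCM with $\eps_v\sim\mathcal N(0,r_v)$, all $i,j\ne1$ satisfy
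\[
\chi_{ij}\le2N\big(-\overline\cR^{1/2}/2\big),\qquad
\overline\cR=\min_{\theta\in\cF_{1j},\,\theta'\in\cF_{1i}}\sum_{v\neq 1}r_v(\theta_v-\theta'_v)^2.
\]
\end{proposition}

This is an equality on trees. We do not claim that it is attained on every graph.

\subsection{Arbitrary structure functions}

Without monotonicity, a node can amplify or encode differences between its parents. Let $\cR^\pm_{1j}(r)$ be defined as in Definition~\ref{def:R}, but with the affine hull of the vectors $\one_\gamma$ in place of their convex hull. Current may now run against the direction of an edge, so the diodes become wires.

\begin{thm}\label{thm:signed}
Consider any additive extremal SCM with $\eps_v\sim\mathcal N(0,r_v)$, and put $\cR=\cR^\pm_{1j}(r)$. Then $W_j$ is the sum of a $\mathcal N(-\cR/2,\cR)$ variable and an independent variable. Moreover, for every $x>0$,
\[
\sup\EE\min(x,e^{W_j})=h_\cR(x),
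\]
where the supremum may be taken over all such models on $G$ or only over the \HR{} models among them.
\end{thm}

The two resistances can be arbitrarily far apart.

\begin{example}
Take two chains $1\to a_1\to\dots\to a_n\to j$ and $1\to c_1\to\dots\to c_n\to j$, add the edge $a_n\to c_1$, and let all $r_v=1$. There are three paths: $\gamma_a$ and $\gamma_c$ use one chain each, and $\gamma_{ac}$ uses both. The current splits equally between the first two, so $\cR_{1j}=1+n/2$. On the other hand, $\one_{\gamma_a}+\one_{\gamma_c}-\one_{\gamma_{ac}}=\one_{\{j\}}$, so $\cR^\pm_{1j}=1$. Thus $\chi_{1j}$ is exponentially small in $n$ for every monotone model, while suitable negative coefficients bring it arbitrarily close to $2N(-1/2)$.
\end{example}

\section{General noise distributions}\label{sec:general}

\subsection{A universal bound}

The proof of Theorem~\ref{thm:gauss} uses that a Gaussian variable can be shifted by $s$ at a cost of order $s^2$ in relative entropy. This fails for rough densities, and structure functions can exploit the failure. For example, the maximum of $k$ uniform variables has variance of order $k^{-2}$, whereas $k$ parallel resistors have resistance $k^{-1}$. We show that such gains cannot be compounded along the graph. They amount to a single factor of the in-degree. We write $|A|$ for the Lebesgue measure of $A\subseteq\RR$.

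\begin{assumption}\label{ass}
The extremal SCM is monotone, every node has at most $\Delta$ parents, and the $\eps_v$ are uniform on $(0,1)$. There are $K\ge1$, $\eta\geq 0$ and Borel sets $A_v\subseteq(0,1)$ with $|A_v|\le\eta$ such that
\[
\Psi_v(\y,u')-\Psi_v(\y,u)\ge K^{-1}\big|[u,u']\setminus A_v\big|
\]
for all $v\neq1$, all $\y\in\RR^{|\pa(v)|}$ and $0<u\le u'<1$.
\end{assumption}

A monotone directed extremal graphical model with $\lambda(y_v\mid\y_{\pa(v)})\le K$ for $v\neq1$ satisfies the last inequality with $\eta=0$. The sets $A_v$ make room for atoms and for unbounded densities.

\begin{thm}\label{thm:general}
Suppose that Assumption~\ref{ass} holds with $\eta<1/\Delta$. For a descendant $j$ of $i$, put
\[
\rho=10^{-4}\,(1-\Delta\eta)^4\,\frac{\cR_{ij}}{\Delta K^2}.
\]
Then
\begin{align}\label{moment}
\EE e^{\beta W_{i\to j}}\le e^{-\beta(1-\beta)\rho/2},\quad 0<\beta<1,
\end{align}
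and $\chi_{i\to j}\le e^{-\rho/8}$. If $W_{i\to j}$ is square integrable, then $\Var(W_{i\to j})\ge\rho$.
\end{thm}

The right-hand side of~\eqref{moment} is the corresponding moment of a \HR{} model with parameter $\rho$. We have not optimized the numerical constant.

The idea of the proof is to move the noise at $v$ upwards by an amount proportional to the current $\theta_v$. This is ineffective when $\eps_v$ lies in $A_v$ or near the boundary of $(0,1)$. Such a node passes its share to all of its parents, which may have to pass it on in turn. The shares spread like a branching process, which is subcritical because $\Delta\eta<1$. The shift at a node depends only on the noise at its descendants, so its cost is controlled by a martingale in reverse causal order.

For additive noise, a linear model matches the bound on every graph.

\begin{corollary}\label{cor:twosided}
Let $\mu$ be a probability measure with $\int(x^2+e^x)\mu(\mathrm dx)<\infty$ whose singular part has mass less than $1/\Delta$. There are constants $0<c<C<\infty$, depending only on $\mu$ and $\Delta$, with the following property. For every rooted DAG with at most $\Delta$ parents per node, every node $i$ and every descendant $j$ of $i$,
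\[
e^{-C\cR_{ij}}\le\sup\chi_{i\to j}\le e^{-c\cR_{ij}},
\]
where the supremum is over all monotone additive extremal SCMs with noise law $\mu$.
\end{corollary}

Along any sequence of such graphs, an extremal cause can therefore keep a non-vanishing strength if and only if the directed resistance stays bounded. The criterion is the same for all these noise laws.

\subsection{Sharpness}

Neither the factor $\Delta K^2$ nor the threshold $1/\Delta$ can be improved.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] For all $\Delta,K\ge1$, there are models that satisfy Assumption~\ref{ass} with $\eta=0$, have arbitrarily large $\cR_{1j}$, and satisfy
\[
\Var(W_j)\le\frac{2\cR_{1j}}{\Delta K^2},\qquad
\chi_{1j}\ge\frac12\exp\Big\{-\frac{\cR_{1j}}{2\Delta K^2}\Big\}.
\]
\item[(b)] For all $\Delta\ge2$ and $\eta\in(1/\Delta,1)$, there is a sequence of additive models with a common noise law that satisfy Assumption~\ref{ass} with $K=1$, along which $\cR_{1j}\to\infty$ while $\chi_{1j}$ stays bounded away from zero.
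\end{enumerate}
\end{proposition}

We leave the boundary case $\eta=1/\Delta$ open.

\section{The range of extremal causes}\label{sec:range}

On a directed tree, $\cR_{ij}$ is the distance from $i$ to $j$, and extremes fade exponentially fast. Parallel paths slow this down, but only at the price of many additional variables.

\begin{corollary}\label{cor:range}
Under the conditions of Theorem~\ref{thm:general}, if the shortest directed path from $i$ to $j$ has $\ell$ edges, then
\[
\chi_{i\to j}\le\exp\Big\{-10^{-5}(1-\Delta\eta)^4\frac{\ell^2}{\Delta K^2d}\Big\}.
\]
\end{corollary}

The range $\sqrt d$ is attained. For $k$ a power of two, attach $k$ disjoint chains of length $k$ to the root and merge their ends by a binary tree directed towards $j$. Then $\Delta=2$, $d=k^2+k$ and $\ell\ge k$, and the uniform flow gives $\cR_{1j}\le3$.

\begin{example}
Let $V=\{0,\dots,n\}^m$, with an edge whenever one coordinate increases by one. The root is the origin, and $j$ is the opposite corner. Let $k_t$ be the number of nodes with coordinate sum $t$. In a product of chains, the uniform distributions on two consecutive levels can be coupled along the edges; this is the normalized matching property \citep{Harper}. Hence there is a unit flow that is uniform on every level, and~\eqref{NW} is an equality. For additive $\mathcal N(0,\nu^2)$ noise, Theorem~\ref{thm:gauss} gives
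\[
\max\chi_{1j}=2N\bigg(-\frac\nu2\Big(\sum_{t=1}^{mn}\frac1{k_t}\Big)^{1/2}\bigg).
\]
The sequence $k_t$ is symmetric and unimodal, with $k_t=\binom{t+m-1}{m-1}$ for $t\le n$. The sum equals $n$ for $m=1$ and $2\log n+O(1)$ for $m=2$, and it is at most $4+m$ for $m\ge3$. The optimal extremal correlation is therefore
\[
e^{-\nu^2n/8+o(n)}\quad(m=1),\qquad n^{-\nu^2/4+o(1)}\quad(m=2),
\]
and it is bounded away from zero for $m\ge3$. By Corollary~\ref{cor:twosided}, the three regimes of exponential decay, polynomial decay and persistence occur for every noise density with the stated moments.

Natural mechanisms can be far from optimal. For $\Phi_v(\y)=\log\sum_ub_{uv}e^{y_u}$ we have $e^{W_j}=\sum_\gamma\pi(\gamma)\prod_{v\in\gamma}e^{\eps_v-\nu^2/2}$, where $\pi$ is a probability measure on at most $m^{mn}$ paths. Subadditivity of the square root gives $\chi_{1j}\le\EE e^{W_j/2}\le(me^{-\nu^2/4})^{mn/2}$. This decays exponentially in every dimension once $\nu^2>4\log m$.
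\end{example}

\appendix

\section{Auxiliary results}

A parent of a node in $V_{ij}$ either lies in $V_{ij}\cup\{i\}$ or has response $-\infty$. Hence $W_{i\to j}$ is a function of $(\eps_v)_{v\in V_{ij}}$ alone. We write $W_{i\to j}(e)$ for its value at a noise vector $e$.

\begin{lemma}\label{lem:path}
In a monotone model, let $e,e'$ be noise vectors and $a_v$ real numbers such that $\Psi_v(\y,e_v')\ge\Psi_v(\y,e_v)+a_v$ for all real $\y$ and all $v\in V_{ij}$. Then
\[
W_{i\to j}(e')\ge W_{i\to j}(e)+\min_{\gamma\in\cP_{ij}}\sum_{v\in\gamma}a_v .
\]
\end{lemma}

\begin{proof}
The hypothesis extends to arguments $-\infty$ by taking limits. Let $m_v$ be the minimum of $\sum_{u\in\gamma}a_u$ over $\gamma\in\cP_{iv}$, with $m_i=0$. We show $W_{i\to v}(e')\ge W_{i\to v}(e)+m_v$ along a causal order. Let $m$ be the minimum of $m_u$ over the parents $u$ of $v$ in $V_{ij}\cup\{i\}$. By induction, $W_{i\to u}(e')\ge W_{i\to u}(e)+m$ for these parents. The same holds for the other parents, where both sides are $-\infty$. Monotonicity and homogeneity give $W_{i\to v}(e')\ge W_{i\to v}(e)+m+a_v$, and $m+a_v=m_v$.
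\end{proof}

\begin{lemma}\label{lem:mean}
In a monotone model, $\EE e^{W_{i\to j}}\le1$.
\end{lemma}

\begin{proof}
Induction along a causal order gives $W_v\ge W_i+W_{i\to v}$ for all $v$. The variable $W_i$ does not involve the noise at descendants of $i$, so it is independent of $W_{i\to j}$. The claim follows from $\EE e^{W_i}=\EE e^{W_j}=1$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $\theta\in\cF_{ij}$ and suppose that $\EE e^{\eps_v}<\infty$ for all $v$. There is a monotone additive extremal SCM with affine $\Phi_v$ such that
\[
W_{i\to j}=\sum_{v\in V_{ij}}\big(\theta_v\eps_v-\log\EE e^{\theta_v\eps_v}\big).
\]
\end{lemma}

\begin{proof}
Write $\theta=\sum_\gamma\pi(\gamma)\one_\gamma$, and let $\theta_{uv}$ be the total weight of the paths that use the edge $(u,v)$. If $\theta_v\ne0$, put $\Phi_v(\y)=\sum_u(\theta_{uv}/\theta_v)y_u+c_v$. The coefficients sum to one. At every other node put $\Phi_v(\y)=y_u+c_v$ for one parent $u$. Choose the constants $c_v$ successively so that $\EE e^{W_v}=1$.

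The nodes with $\theta_v\neq0$ use only each other and $i$. Multiply their equations by $\theta_v$ and add them. Since $\sum_v\theta_{uv}=\theta_u$ for $u\in V_{ij}\setminus\{j\}$, we get
\[
W_{i\to j}=W_j-W_i=\sum_v\theta_v(\eps_v+c_v).
\]
Independence of $W_i$ and $W_{i\to j}$ gives $\EE e^{W_{i\to j}}=1$, which determines the constant.
\end{proof}

We also use two elementary bounds. If $\EE e^W\le1$, then
\begin{align}\label{lecam}
\tfrac12\big(\EE e^{W/2}\big)^2\le\EE\min(1,e^W)\le\EE e^{W/2}.
\end{align}
The first is the Cauchy--Schwarz inequality applied to $e^W=\min(1,e^W)\max(1,e^W)$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
Write $W=W_{i\to j}$. Put $T=\sum_v\theta_v\eps_v\sim\mathcal N(0,\cR)$ and $a_v=r_v\theta_v/\cR\ge0$. The Gaussian vector $\eps^\perp=\eps-Ta$ is uncorrelated with $T$, hence independent of it. By Lemma~\ref{lem:path} and~\eqref{dual}, we have $W(e+sa)\ge W(e)+s$ for all $e$ and all $s\ge0$. Thus
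\[
\zeta(s,z)=\exp\{W(z+sa)-s+\cR/2\}
\]
is non-decreasing in $s$, and $e^W=\zeta(T,\eps^\perp)e^{T-\cR/2}$.

Let $T'\sim\mathcal N(\cR,\cR)$ be independent of $\eps^\perp$. Its law has density $e^{s-\cR/2}$ with respect to the law of $T$. A non-decreasing and a non-increasing function of $T'$ are negatively correlated. Applying this conditionally on $\eps^\perp$, and then Lemma~\ref{lem:mean}, we obtain for every $t$
\begin{align}\label{cheb}
\EE[e^W;T\le t]=\EE[\zeta(T',\eps^\perp);T'\le t]\le\EE e^W\,\PP(T'\le t)\le\PP(T'\le t).
\end{align}
For $t=\log x+\cR/2$ it follows that
\begin{align}\label{test}
\EE\min(x,e^W)\le x\,\PP(T>t)+\EE[e^W;T\le t]\le x\,\PP(T>t)+\EE[e^{T-\cR/2};T\le t]=h_\cR(x).
\end{align}

Suppose that equality holds for some $x$. Then~\eqref{cheb} consists of equalities. For almost every $z$, the monotone function $\zeta(\cdot,z)$ therefore has the same conditional mean on $\{T'\le t\}$ as on $\{T'>t\}$, so it is a constant $\zeta(z)$. Equality in the first step of~\eqref{test} means that, almost surely, $e^W\ge x$ on $\{T>t\}$ and $e^W\le x$ on $\{T\le t\}$. Since $e^W=x\zeta(\eps^\perp)e^{T-t}$ and $T$ has full support, this forces $\zeta(\eps^\perp)=1$, which is~\eqref{equality}. Conversely,~\eqref{equality} gives equality for all $x$. The last assertion is Lemma~\ref{lem:linear}.
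\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}
\begin{proof}
We need a one-dimensional counterpart of the contraction theorem of \citet{Caf} and include its short proof. Let $f$ be a positive density with distribution function $F$ and $(\log f)''\ge-1$. Fix $x$ and put $m=(\log f)'(x)$, $z=N^{-1}(F(x))$ and $M=N/N'$. Integrating $f(x+s)\ge f(x)e^{ms-s^2/2}$ over $s<0$ and over $s>0$ gives
\[
N(z)\ge f(x)M(-m),\qquad N(-z)\ge f(x)M(m).
\]
The function $M$ is increasing. Using the first inequality if $z\le-m$ and the second otherwise, we get $f(x)\le N'(z)$. Hence $(F^{-1}\circ N)'\ge1$.

Let $F_v(\cdot\mid\y)$ be the conditional distribution function at $v$. By rescaling, the structure functions $\Psi_v(\y,e)=F_v^{-1}(N(e/\sqrt{r_v})\mid\y)$ with noise $\mathcal N(0,r_v)$ satisfy the conditions of Theorem~\ref{thm:gauss}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pairs}}
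\begin{proof}
We may assume that $\cR:=\overline\cR>0$. Let $(\theta,\theta')$ be a minimizer, and put $w=\theta-\theta'$, $m=\sum_vr_vw_v\theta_v$ and $m'=\sum_vr_vw_v\theta'_v=m-\cR$. By optimality, $\sum_{v\in\gamma}r_vw_v$ is at least $m$ for $\gamma\in\cP_{1j}$ and at most $m'$ for $\gamma\in\cP_{1i}$.

Let $T=\sum_vw_v\eps_v$ and $a_v=r_vw_v/\cR$. The model is additive, so Lemma~\ref{lem:path} applies to shifts of either sign. For fixed $\eps-Ta$, it shows that $W_j-mT/\cR$ is non-decreasing and $W_i-m'T/\cR$ is non-increasing in $T$. Tilting the law of $T$ by $e^{mT/\cR}$ gives $\mathcal N(m,\cR)$. The argument for~\eqref{cheb} therefore yields
\[
\EE[e^{W_j};T\le t]\le N\Big(\frac{t-m}{\sqrt\cR}\Big),\qquad
\EE[e^{W_i};T>t]\le N\Big(\frac{m'-t}{\sqrt\cR}\Big).
\]
The sum of the left-hand sides is at least $\chi_{ij}$. Take $t=(m+m')/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signed}}
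\begin{proof}
Let $\theta$ minimize the energy over the affine hull. Then $\theta_j=1$, so $\cR>0$, and the first-order condition is $\sum_{v\in\gamma}r_v\theta_v=\cR$ for all $\gamma\in\cP_{1j}$. Put $a_v=r_v\theta_v/\cR$. Any two paths from the root to $v\in V_{1j}$ can be continued to $j$ in the same way. They therefore have the same $a$-length $m_v$. In particular, with $m_1=0$, we have $m_u=m_v-a_v$ for every parent $u$ of $v$, and $m_j=1$. Homogeneity alone now gives, by induction,
\[
W_v(e+sa)=W_v(e)+sm_v,\quad s\in\RR .
\]
With $T=\sum_v\theta_v\eps_v$ and $\eps^\perp=\eps-Ta$, we obtain $W_j=T+W_j(\eps^\perp)$, a sum of independent variables. The normalization gives $\EE[e^{W_j}\mid T]=e^{T-\cR/2}$. Jensen's inequality then yields $\EE\min(x,e^{W_j})\le h_\cR(x)$.

For the converse, let $\theta'$ be the average of all $\one_\gamma$, which is positive on $V_{1j}$. For all small $s>0$, the vector $\theta^s=(1-s)\theta+s\theta'$ lies in the affine hull and has no zero coordinate. The construction in Lemma~\ref{lem:linear} applies to it with signed weights $\pi$, since Gaussian variables have all exponential moments. It gives a \HR{} model with $\Var(W_j)=\sum_vr_v(\theta_v^s)^2$, which tends to $\cR$ as $s\to0$.
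\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Write $W=W_{i\to j}$ and $\cR=\cR_{ij}$, and assume that $\PP(W>-\infty)>0$, since otherwise there is nothing to prove. All sums over nodes run over $V_{ij}$. By Lemma~\ref{lem:mean}, $\psi(\beta)=\log\EE e^{\beta W}$ is finite and continuous on $(0,1]$, smooth on $(0,1)$, and $\psi(1)\le0$. Our aim is the inequality
\begin{align}\label{entropy}
H(\beta):=\beta\psi'(\beta)-\psi(\beta)\ge\rho\beta^2/2,\quad0<\beta<1.
\end{align}
Fix $\beta$ and put
\[
b=\beta/K\le1,\qquad\kappa=1-\Delta\eta\in(0,1],\qquad\delta=\frac{\kappa}{4\Delta},\qquad
g(u)=\min\Big(1,\frac u\delta,\frac{1-u}\delta\Big).
\]
Let $B_v$ be the indicator of the event that $\eps_v\in A_v$ or $g(\eps_v)<1$. Then
\[
\PP(B_v=1)\le p:=\eta+2\delta=(1-\kappa/2)/\Delta .
\]

\emph{Step 1: a variational bound.} List the nodes of $V_{ij}$ so that children come before their parents. Let $D_v\ge0$ be bounded random variables such that $D_v$ is a measurable function of the noise at nodes listed before $v$. Define
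\[
S=-\sum_vD_vg'(\eps_v),\qquad L=\min_{\gamma\in\cP_{ij}}\sum_{v\in\gamma}(1-B_v)D_v .
\]
We claim that
\begin{align}\label{variational}
H(\beta)\ge-\log\EE e^{\xi(S-bL)}\quad\text{for all }\xi\ge0 .
\end{align}

For small $t>0$, put $\eps^t_v=\eps_v+tD_vg(\eps_v)$. Given the earlier coordinates, this is a piecewise linear increasing bijection of $(0,1)$ applied to $\eps_v$. Changing variables one coordinate at a time, starting with the last, gives
\[
\EE e^{\beta W(\eps)}=\EE\big[e^{\beta W(\eps^t)}J_t\big],\qquad J_t=\prod_v\big(1+tD_vg'(\eps_v)\big).
\]
By Assumption~\ref{ass} and Lemma~\ref{lem:path}, we have $W(\eps^t)\ge W(\eps)+tL_t/K$, where
\[
L_t=\min_{\gamma\in\cP_{ij}}\sum_{v\in\gamma}t^{-1}\big|[\eps_v,\eps_v^t]\setminus A_v\big| .
\]
Consequently $\EE[e^{\beta W}(e^{tbL_t}J_t-1)/t]\le0$. The $L_t$ are uniformly bounded. By Lebesgue's density theorem, they converge almost surely as $t\to0$ to
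\[
\min_{\gamma\in\cP_{ij}}\sum_{v\in\gamma}D_vg(\eps_v)\one\{\eps_v\notin A_v\}\ge L .
\]
Dominated convergence gives $\EE[e^{\beta W}(S-bL)]\ge0$.

Let $\EE_\beta$ be the expectation under the probability measure with density $e^{\beta W-\psi(\beta)}$, so that $H(\beta)=\EE_\beta[\beta W-\psi(\beta)]$. For $X=\xi(S-bL)$ we have just shown $\EE_\beta X\ge0$. By Jensen's inequality,
\[
\EE e^X\ge\EE_\beta e^{X-\beta W+\psi(\beta)}\ge e^{\EE_\beta X-H(\beta)}\ge e^{-H(\beta)},
\]
which is~\eqref{variational}.

\emph{Step 2: small resistance.} Suppose that $\cR\le36/\kappa$. Take $D_j=1$ and $D_v=0$ for $v\neq j$, so that $L=1-B_j$. Let $\xi=\delta x$ with $x=\kappa b/16$. We use $\PP(B_j=0)\ge\kappa/2$, and the inequalities $\cosh s-1\le s^2$ and $1-e^{-s}\ge s/2$ on $[0,1]$, to get
\begin{align*}
\EE e^{\xi(S-bL)}&=1+2\delta(\cosh x-1)-\PP(B_j=0)(1-e^{-\delta xb})\\
&\le1+2\delta x^2-\frac{\kappa\delta xb}4=1-\frac{\kappa^3b^2}{512\Delta}.
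\end{align*}
By~\eqref{variational}, $H(\beta)\ge\kappa^3b^2/(512\Delta)\ge\kappa^4b^2\cR/(18432\Delta)$, which implies~\eqref{entropy}.

\emph{Step 3: passing the shift to the parents.} Suppose now that $\cR>36/\kappa$. Put $M=17/\kappa$, so that $M+1\le18/\kappa<\cR/2$. Let $\theta$ be the current and let $\ch(u)$ be the set of children of $u$ in $V_{ij}$. Define recursively
\[
D_u=\min\Big\{M+1,\ \theta_u+\max_{v\in\ch(u)}B_vD_v\Big\},
\]
where an empty maximum is zero. These variables are admissible in Step~1. Put
\[
Q=\sum_vD_v^2,\qquad U=\sum_vB_vD_v^2 .
\]
We need two pointwise estimates. First, for $v\in\ch(u)$,
\[
D_u\ge\theta_u+B_vD_v-B_vD_v^2/M^2 .
\]
Indeed, if $B_vD_v\le M$, then $\theta_u+B_vD_v\le M+1$, and so $D_u\ge\theta_u+B_vD_v$. Otherwise we use $D_u\ge B_vD_v$ and $\theta_u\le1\le B_vD_v^2/M^2$. Sum this inequality along a path $\gamma\in\cP_{ij}$ with first node $v_1$, and use $D_j=\theta_j$ and~\eqref{dual}. This gives $\sum_{v\in\gamma}(1-B_v)D_v\ge\cR-B_{v_1}D_{v_1}-U/M^2$. Since $D_{v_1}\le\cR/2$,
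\begin{align}\label{gain}
L\ge\cR/2-U/M^2 .
\end{align}
Second, we have
\[
D_u^2\le(1+8/\kappa)\theta_u^2+(1+\kappa/8)\sum_{v\in\ch(u)}B_vD_v^2 .
\]
Each node has at most $\Delta$ parents, so $Q\le9\cR/\kappa+(1+\kappa/8)\Delta U$. Because $(1-\kappa/2)(1+\kappa/8)^2\le1-\kappa/4$, it follows that
\begin{align}\label{energy}
p\Big(1+\frac\kappa8\Big)Q\le\frac{9\cR}{\kappa\Delta}+\Big(1-\frac\kappa4\Big)U .
\end{align}

\emph{Step 4: an exponential estimate.} Put $x=\kappa^3b/576$, $\xi=\delta x$ and $\omega=4x^2/\kappa$. For a constant $D\in[0,M+1]$ we have $\omega D^2\le\kappa^3/256\le\kappa/8$. The variable $g'(\eps_v)$ takes each of the values $\pm1/\delta$ with probability $\delta$, in which case $B_v=1$, and it vanishes otherwise. Using $\cosh s\le e^{s^2/2}$, and $e^s-1\le s+s^2$ on $[0,1]$, we obtain
\[
\EE\exp\Big\{-\xi Dg'(\eps_v)+\Big(\omega-\frac{x^2}2\Big)B_vD^2\Big\}
\le1+p\big(e^{\omega D^2}-1\big)\le\exp\Big\{p\Big(1+\frac\kappa8\Big)\omega D^2\Big\}.
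\]
Each $D_v$ is determined by the noise at earlier nodes. Successive conditioning therefore gives
\[
\EE\exp\Big\{\xi S+\Big(\omega-\frac{x^2}2\Big)U-p\Big(1+\frac\kappa8\Big)\omega Q\Big\}\le1 .
\]
Inserting~\eqref{energy} and $\omega\kappa/4=x^2$, we find
\[
\EE e^{\xi S+x^2U/2}\le\exp\Big\{\frac{36x^2\cR}{\kappa^2\Delta}\Big\}=\exp\Big\{\frac{\kappa^4b^2\cR}{9216\Delta}\Big\}.
\]
Moreover, $\xi b/M^2=576x^2/(1156\Delta)\le x^2/2$ and $\xi b\cR/2=\kappa^4b^2\cR/(4608\Delta)$. By~\eqref{gain},
\[
\EE e^{\xi(S-bL)}\le e^{-\xi b\cR/2}\,\EE e^{\xi S+x^2U/2}\le\exp\Big\{-\frac{\kappa^4b^2\cR}{9216\Delta}\Big\}.
\]
Together with~\eqref{variational}, this proves~\eqref{entropy} in the remaining case.

\emph{Step 5: conclusion.} Inequality~\eqref{entropy} says that $(\psi(\beta)/\beta)'\ge\rho/2$. Integrating from $\beta$ to $1$ and using $\psi(1)\le0$ gives~\eqref{moment}. The bound on $\chi_{i\to j}$ follows from~\eqref{lecam}. If $\EE W^2<\infty$, then $H(0+)=0$ and $\psi''(s)\to\Var(W)$ as $s\downarrow0$, by dominated convergence. Thus $H(\beta)=\int_0^\beta s\psi''(s)\,\mathrm ds=(\Var(W)+o(1))\beta^2/2$, and~\eqref{entropy} gives $\Var(W)\ge\rho$.
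\end{proof}

\subsection{Proof of Corollary~\ref{cor:twosided}}
\begin{proof}
Let $q$ be the quantile function of $\mu$ and $f$ the density of its absolutely continuous part. Let $I_K$ be the set $\{f\le K\}$ with a Borel null set carrying the singular part removed. As $K\to\infty$, $\mu(I_K^c)$ decreases to the singular mass. Fix $K\ge1$ with $\eta:=\mu(I_K^c)<1/\Delta$, and put $A=q^{-1}(I_K^c)$. Then $|A|=\eta$ and
\[
\big|[u,u']\setminus A\big|\le\mu\big([q(u),q(u')]\cap I_K\big)\le K\big(q(u')-q(u)\big).
\]
So $\Psi_v(\y,u)=\Phi_v(\y)+q(u)$ satisfies Assumption~\ref{ass}, and Theorem~\ref{thm:general} gives the upper bound.

For the lower bound, let $\psi_0(t)=\log\int e^{tx}\mu(\mathrm dx)$. The moment condition makes $\psi_0$ continuous on $[0,1]$ and $\psi_0''$ bounded on $(0,1/2]$. As $\psi_0(0)=0$, there is a constant $C_0$ with $\psi_0(t)/2-\psi_0(t/2)\le C_0t^2$ on $[0,1]$. For the model of Lemma~\ref{lem:linear} built from the current, this gives $\EE e^{W_{i\to j}/2}\ge e^{-C_0\cR_{ij}}$. By~\eqref{lecam}, $\chi_{i\to j}\ge\frac12e^{-2C_0\cR_{ij}}$. The factor $1/2$ can be absorbed into the exponent because $\cR_{ij}\ge1$.
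\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
Both parts use uniform $\eps_v$, a non-decreasing function $q\le0$, and the recursion
\[
V_1=0,\qquad V_v=\max_{u\in\pa(v)}V_u+q(\eps_v).
\]
Put $c_v=\log\EE e^{V_v}\le0$. Then $W_v=V_v-c_v$ is a monotone extremal SCM with structure functions $\Psi_v(\y,e)=\max_u(y_u+c_u)-c_v+q(e)$. It is additive in the noise $q(\eps_v)$.

(a) Take $q(u)=K^{-1}\log u$, so that $q'\ge1/K$. Place $n\ge\Delta^2$ layers of $\Delta$ nodes between the root and $j$, with all edges between consecutive layers. Then $\cR_{1j}=n/\Delta+1$. The minimum of $\Delta$ standard exponential variables is exponential with mean $1/\Delta$. Hence $V_j$ has the law of $-\sum_{t=0}^na_tE_t$ with independent standard exponential $E_t$, where $a_0=1/K$ and $a_t=1/(K\Delta)$ for $t\ge1$. Therefore
\[
\Var(W_j)=\sum_ta_t^2\le\frac{2n}{K^2\Delta^2}\le\frac{2\cR_{1j}}{\Delta K^2},\qquad
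\big(\EE e^{W_j/2}\big)^2=\prod_t\frac{1+a_t}{(1+a_t/2)^2}\ge e^{-\sum_ta_t^2/4},
\]
and~\eqref{lecam} gives the bound on $\chi_{1j}$.

(b) Take $q(u)=\min(0,u-1+\eta)$ and $A_v=(1-\eta,1)$. Since $W_j\ge V_j$, we have $\chi_{1j}\ge\PP(V_j=0)$. We use a random layered DAG as in \citet{MMP}. There are $n=k^2$ layers of $k$ nodes, and $j$ is a fixed node in the last one. The nodes of the first layer are children of the root. Every later node draws $\Delta$ parents from the preceding layer, uniformly, independently and with replacement. By~\eqref{NW}, every realization has $\cR_{1j}\ge k$.

Let $x_t$ be the fraction of nodes in layer $t$ with $V_v=0$, and let $x_0=1$. Condition on the graph and the noise up to layer $t$. The events $\{V_v=0\}$ in layer $t+1$ are then independent, each with probability $\varphi(x_t)$, where $\varphi(x)=\eta\{1-(1-x)^\Delta\}$. Since $\varphi'(0)=\eta\Delta>1$, there is $x_*\in(0,1)$ with $s:=\varphi(x_*)-x_*>0$. As $\varphi$ is increasing, Hoeffding's inequality gives $\PP(x_t\ge x_*,\,x_{t+1}<x_*)\le e^{-2ks^2}$. Averaged over the graph,
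\[
\PP(V_j=0)\ge x_*\big(1-k^2e^{-2ks^2}\big).
\]
For every large $k$, some realization of the graph thus has $\chi_{1j}\ge x_*/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:range}}
\begin{proof}
Every unit flow satisfies $\sum_v\theta_v\ge\ell$. The Cauchy--Schwarz inequality gives $\cR_{ij}\ge\ell^2/d$, and the claim follows from Theorem~\ref{thm:general}.
\end{proof}

\end{document}
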